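# Manifold Margins Let a Loss-Sensitive Critic Correct Its Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some GAN critics estimate a density ratio and can therefore correct an imperfect generator. Others, such as the hinge and Wasserstein critics, lose information about the data even at their optimum. The loss function of Loss-Sensitive Adversarial Learning (LSAL) is trained with a hinge and appears to be of the second kind. We show that the manifold margin restores the missing information. Consider the chain that accepts a new generated sample whenever its loss exceeds the current loss by at most the margin. Suppose that the generator covers the data, the loss is optimal, and the margin weight avoids a countable set. With a Euclidean manifold margin in $k\ge2$ latent dimensions, this chain converges exactly to the data distribution. With the L1 margin used in practice, the worst-case error is $(2/\pi)^{k+o(k)}$ for bounded density ratios, and no other use of the loss function does better. An ambient margin alone can leave an ambiguity close to $1/2$. For nearly optimal losses, we determine the ambiguity up to constant factors.

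**Keywords:** Loss-sensitive GAN, Manifold margin, Markov chain sampling, Anti-concentration.

## 1 Introduction

The training of a Generative Adversarial Net (GAN) [11] rarely reaches its equilibrium. It leaves an imperfect generator and a critic, and one would like to use the second to repair the first.

Whether this is possible depends on the critic. In the classic GAN, the optimal critic is an invertible function of the ratio between real and generated densities, so standard sampling algorithms recover the data distribution [2,19]. In contrast, the usual hinge critic only records whether this ratio exceeds one. A Wasserstein critic [1] that is optimal for the data is also optimal for every mixture of the data with generated samples. Neither determines the data distribution.

The LSAL model of Edraki and Qi [7] learns a loss function by a hinge on randomly paired real and generated samples. Its margin combines an ambient distance between the samples with a manifold distance between their latent vectors. The consistency theorem of [7] concerns the fixed point of the whole game. We ask what the loss function knows before that point. *Does the optimal loss for an imperfect generator determine the data distribution, and does the manifold margin matter for this?*

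There are reasons to expect a negative answer. With a constant margin, the pairwise hinge does not even rank points correctly [10]. Moreover, an optimal LSAL loss need not be a function of the density ratio.

Nevertheless, the answer is positive. The pairs on which the hinge is active define a Markov chain, and optimality of the loss makes the data distribution stationary for it. The only obstruction comes from *ties*, the pairs at the corner of the hinge. We prove that the largest possible probability of ties determines how much information is lost. We then show that the manifold margin suppresses ties, whatever the generator and the ambient margin are. The Euclidean norm removes them, and the L1 norm reduces their probability to at most $(2/\pi)^k$, with an optimal base.

## 2 Related work

The loss-sensitive objective is due to Qi [17], and [7] added the pullback mapping and the manifold margin. Both prove consistency of the generator at equilibrium.

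Correction of a fixed generator was developed through rejection sampling [2] and Metropolis-Hastings [19]. The closest guarantee to ours is in [16], which bounds the sampling error by the square root of the excess risk of a smooth, clipped discriminator. More recently, [12] studies discriminator-guided refinement by duality, and [14] proves that Metropolis-Hastings is a minimax selection rule. The exact samplers in these works use a density ratio. Ours needs no ratio and no calibration, and its acceptance test is deterministic.

Hinge losses are known to discard probability information [3,10]. Their duality with capacity-constrained transport appears in [13]. In [15], the optimality conditions of a ranking model are read as the balance equations of a Markov chain, and Lemma 1 applies this idea to the hinge. Our acceptance test is a distance-dependent form of threshold accepting [6], which was proposed for optimization.

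Counting rectangles to bound sublevel sets uniformly over additive terms comes from [4], and [18] proves related anti-concentration for the Hamming distance. We also use Córdoba's overlap argument [5] and Shannon's random coding. To our knowledge, the recovery theorem, its matching lower bound and the rate $(2/\pi)^k$ are new.

## 3 The Formulation

### 3.1 Loss Functions and Margins

Let the prior $P_Z$ on $\mathbb R^k$ have i.i.d. coordinates with a density and a finite mean. Uniform and Gaussian priors are included. We freeze a measurable generator $G$ and pullback mapping $Q$. As in [7], $P_{QX}$ is the law of $(x,Q(x))$ for real data $x\sim P_X$, and $P_{GZ}$ is the law of $(G(z),z)$.

A method that selects among generated samples can only reach what the generator covers. We therefore assume $P_{QX}\ll P_{GZ}$, in the following form.

**Assumption 1.** *We have $G(Q(x))=x$ for $P_X$-almost every $x$. The law $P$ of $Q(x)$ has a density $r$ with respect to $P_Z$ and a finite mean.*

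Thus the generator has found the data manifold but may weight it wrongly. If reconstruction is imperfect, one can train the loss on $(G(Q(x)),Q(x))$, and the results then apply to the law of the reconstructions.

Both joint laws live on the graph of $G$, so we write $L(z)$ for $L(G(z),z)$. The margin becomes

$$\Delta(u,v)=\mu\,\Delta_x(G(u),G(v))+\nu\,\Delta_z(u,v),\qquad \mu,\nu\ge0.$$

Here the ambient margin $\Delta_x$ is any bounded nonnegative measurable function, and the manifold margin $\Delta_z$ is a norm distance. Problem (I) of [7] with the hinge cost is to minimize

$$\mathcal S_P(L)=\mathbb E_{u\sim P,\;v\sim P_Z}[s_L(u,v)]_+,\qquad s_L(u,v)\triangleq\Delta(u,v)+L(u)-L(v).$$

We call $L$ *$\varepsilon$-optimal for $P$* if $\mathcal S_P(L)\le\inf\mathcal S_P+\varepsilon$. The infimum is over all measurable real functions, so $\varepsilon$ includes any approximation error of the network.

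### 3.2 The Margin Sampler

Draw $z_0,v_1,v_2,\dots$ independently from $P_Z$, set

$$z_i=\begin{cases}v_i,&\text{if } L(v_i)\le L(z_{i-1})+\Delta(z_{i-1},v_i),\\ z_{i-1},&\text{otherwise,}\end{cases}$$

and output $G(z_n)$.

More generally, a *rule* $w(u,v)\in[0,1]$ gives the probability of accepting the proposal $v$ at the state $u$. Its transition kernel is

$$K_w(u,dv)=w(u,v)P_Z(dv)+(1-\alpha_w(u))\,\delta_u(dv),\qquad \alpha_w(u)=\int w(u,v)P_Z(dv).$$

The margin sampler has the rule $1\{s_L\ge0\}$, and we denote its kernel by $K_L$. For bounded $\phi$, the definition gives

$$\int\phi\,d(PK_w-P)=\mathbb E_{P\otimes P_Z}\big[w(u,v)(\phi(v)-\phi(u))\big]. \tag{1}$$

Equivalently,

$$\frac{d(PK_w-P)}{dP_Z}(v)=\int w(u,v)P(du)-r(v)\alpha_w(v). \tag{2}$$

We write $\|\xi-\xi'\|=\sup_B|\xi(B)-\xi'(B)|$ for total variation. Since $G$ maps $P$ to $P_X$, the law of the output is within $\|P_ZK_L^n-P\|$ of $P_X$.

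## 4 Theoretical Justification

We first relate optimality to stationarity and bound the ties. We then prove exact recovery, followed by matching bounds for approximate losses.

### 4.1 Auxiliary Functions and their Properties

Write $|T|=(P_Z\otimes P_Z)(T)$. Define

$$\tau(t)=\sup_{a,b}\big|\{(u,v):|\Delta(u,v)+a(u)-b(v)|\le t\}\big|,\qquad \omega(\varepsilon)=\inf_{t>0}\Big(\tau(t)+\frac\varepsilon t\Big),$$

where $a,b$ range over all measurable real functions. We call the sets in this supremum *$t$-tie sets*. Both functions are determined by the margin and the prior, and $\omega(0)=\lim_{t\downarrow0}\tau(t)$.

**Lemma 1.** *(a) If $L$ is $\varepsilon$-optimal for $P$, then for every $t>0$,*

$$\|PK_L-P\|\le \varepsilon/t+(P\otimes P_Z)\{|s_L|\le t\}.$$

*(b) Let $L$ be bounded and $PK_w=P$. Suppose $w=1\{s_L\ge0\}$ outside a set $T$ on which $|s_L|\le t$, where $t\ge0$. Then $L$ is $\varepsilon$-optimal for $P$ with $\varepsilon=t\,(P\otimes P_Z)(T)$.*

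*Proof.* (a) For $|h|\le t$ we have $[s+h]_+\le[s]_++h1\{s\ge0\}+t1\{|s|\le t\}$. Take $h=t(1_B(u)-1_B(v))$. By (1),

$$-\varepsilon\le\mathcal S_P(L+t1_B)-\mathcal S_P(L)\le-t(PK_L-P)(B)+t(P\otimes P_Z)\{|s_L|\le t\}.$$

Now take the supremum over $B$.

(b) For bounded $L'$, stationarity and (1) give

$$\mathcal S_P(L')\ge\mathbb E[ws_{L'}]=\mathbb E[w\Delta]=\mathbb E[ws_L]\ge\mathcal S_P(L)-t(P\otimes P_Z)(T).$$

If $L'$ is unbounded and $\mathcal S_P(L')<\infty$, truncate it at $\pm q$ and let $q\to\infty$. The integrands are dominated by $\Delta+[s_{L'}]_+$, so the bound persists. ∎

Call a rule *downhill* if $w(u,v)=1$ whenever $L(v)\le L(u)$. The margin sampler is downhill because $\Delta\ge0$.

**Lemma 2.** *(a) For a downhill rule and any $R>0$,*

$$\|P_ZK_w^n-PK_w^n\|\le\frac{R+1}{n+1}+P\{r>R\}.$$

*(b) If a downhill rule has $\alpha_w\ge\gamma>0$ everywhere and $N=2\lceil5/\gamma\rceil$, then $\|\xi K_w^N-\xi'K_w^N\|\le\frac12\|\xi-\xi'\|$ for all laws $\xi,\xi'$.*

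*(c) Any rule that always accepts proposals from a fixed set of probability $\gamma>0$ has a stationary law bounded by $P_Z/\gamma$.*

*Proof.* Run two copies of a downhill chain with the same $n$ proposals and the same acceptance coins. Both accept the proposal of smallest loss, unless an initial state has a strictly smaller loss. After a common acceptance they agree. With $g_n(u)=P_Z\{L>L(u)\}^n$, this gives

$$\|\xi K_w^n-\xi'K_w^n\|\le\int g_n\,d\xi+\int g_n\,d\xi'. \tag{3}$$

By exchangeability, $\int g_n\,dP_Z\le1/(n+1)$. This proves (a).

If $\alpha_w\ge\gamma$, every law $\xi$ satisfies

$$\xi K_w\le P_Z+(1-\gamma)\xi. \tag{4}$$

Hence $\delta_uK_w^j\le(1-\gamma)^j\delta_u+P_Z/\gamma$. For $j=\lceil5/\gamma\rceil$, the integral of $g_j$ against this law is at most $e^{-5}+1/5<1/4$. By (3), $\|\delta_uK_w^{2j}-\delta_{u'}K_w^{2j}\|\le1/2$ for all $u,u'$. A maximal coupling of $\xi$ and $\xi'$ now gives (b).

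In (c), the kernel contracts total variation by the factor $1-\gamma$, so it has a fixed point. Inequality (4) bounds this fixed point. ∎

To remove the unknown functions $a$ and $b$, we sum around cycles. For $j\ge2$, take independent $u_1,v_1,\dots,u_j,v_j\sim P_Z$, with indices modulo $j$, and put

$$\Sigma_j\Delta=\sum_{i=1}^j\big[\Delta(u_i,v_i)-\Delta(u_{i+1},v_i)\big].$$

Adding $a(u)-b(v)$ to $\Delta$ does not change this sum. A bounded complex kernel $H$, viewed as an operator on $L^2(P_Z)$, satisfies

$$|\mathbb EH|^{2j}\le\|H\|_{\rm op}^{2j}\le\operatorname{tr}(HH^*)^j=\mathbb E\prod_{i=1}^jH(u_i,v_i)\overline{H(u_{i+1},v_i)}. \tag{5}$$

**Lemma 3.** *Fix $G,\mu,\Delta_x,\Delta_z$ and $P_Z$. There is a countable set $\mathcal N$ such that for every $\nu\notin\mathcal N$ and every $j\ge2$,*

$$\omega(0)^{2j}\le\Pr\{\Sigma_j\Delta_z=0\}.$$

*Proof.* Apply (5) to the indicator of a $t$-tie set. This gives $\tau(t)^{2j}\le\Pr\{|\Sigma_j\Delta|\le2jt\}$, and hence $\omega(0)^{2j}\le\Pr\{\Sigma_j\Delta=0\}$.

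The events $\{\Sigma_j\Delta=0,\ \Sigma_j\Delta_z\ne0\}$ are disjoint for different values of $\nu$. For each $j$, only countably many of them have positive probability. Let $\mathcal N$ collect these values of $\nu$ over all $j$. ∎

### 4.2 Main Result on Recovery

**Theorem 1.** *Let $k\ge2$, $\Delta_z(u,v)=\|u-v\|_2$ and $\nu\notin\mathcal N$. For every data distribution satisfying Assumption 1 and every minimizer $L^*$ of $\mathcal S_P$, the output of the margin sampler converges to $P_X$ in total variation. More generally, every minimizing sequence $(L_l)$ satisfies*

$$\lim_{n\to\infty}\limsup_{l\to\infty}\|P_ZK_{L_l}^n-P\|=0.$$

In particular, two different such data distributions never share an optimal loss. The theorem needs no continuity of $G$, $L^*$ or $r$.

*Proof.* **Step 1:** We show that $\omega(0)=0$. The function $\Sigma_2\Delta_z$ is real analytic outside the four subspaces $\{u_i=v_l\}$. They have codimension $k\ge2$, so their complement is connected. The function is negative near any point with $u_1=v_1\ne u_2=v_2$. Its zero set is therefore Lebesgue null, and Lemma 3 applies.

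**Step 2:** By Lemma 1(a), for all $t,R>0$,

$$\limsup_l\|PK_{L_l}-P\|\le R\,\tau(t)+P\{r>R\}.$$

Letting $t\downarrow0$ and then $R\to\infty$ shows that the left side is zero.

**Step 3:** We have $\|PK_L^n-P\|\le n\|PK_L-P\|$. Step 2 and Lemma 2(a) thus give

$$\limsup_l\|P_ZK_{L_l}^n-P\|\le\frac{R+1}{n+1}+P\{r>R\}.$$

Take $R=\sqrt n$. A minimizer is the case of a constant sequence. ∎

### 4.3 Matching Bounds for Approximate Losses

For $R\ge1$, let $\mathcal P_R$ be the set of laws with $r\le R$. Define the *ambiguity*

$$\mathcal E_R(\varepsilon)=\sup\big\{\|P_0-P_1\|:\ P_0,P_1\in\mathcal P_R\text{ have a common }\varepsilon\text{-optimal loss}\big\}.$$

Any method that reconstructs $P$ from the trained model has worst-case error at least $\mathcal E_R(\varepsilon)/2$. When $Q\circ G$ is the identity, the same holds for $P_X$.

For the lower bound, we compare the largest margin with a typical one.

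**Assumption 2.** *There are $0<m\le M$ such that $\Delta\le M$ almost everywhere and $P_Z\{u:\Delta(u,v)\ge m\}\ge1/2$ for almost every $v$.*

**Theorem 2.** *(a) If $L$ is $\varepsilon$-optimal for $P\in\mathcal P_R$, then*

$$\|P_ZK_L^n-P\|\le2^{-\lfloor n/(42R)\rfloor}+4nR\,\omega(\varepsilon).$$

*(b) We have $\mathcal E_R(\varepsilon)\le252R^2\omega(\varepsilon)$.*

*(c) Under Assumption 2, $\mathcal E_2(\varepsilon)\ge10^{-5}\frac mM\omega(\varepsilon)$ for $\varepsilon>0$, and $\mathcal E_2(0)\ge10^{-5}\frac mM\tau(0)$.*

For fixed $R\ge2$ and $M/m$, the best possible error at $\varepsilon>0$ is thus of order $\omega(\varepsilon)$. The margin sampler attains it up to a logarithmic factor. The linear dependence of its running time on $R$ is necessary, since a choice among $n+1$ draws has density at most $n+1$.

*Proof.* **Step 1:** We show that states which rarely accept are rare. Put $\eta=\|PK_L-P\|$, so that $\eta\le R\omega(\varepsilon)$ by Lemma 1(a). Let $w=1\{s_L\ge0\}$, $\gamma=1/(4R)$ and $B=\{\alpha_w<\gamma\}$. Since $w$ is downhill,

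$$\int w(u,v)P(du)\ge1-P\{L<L(v)\}\ge1-R\alpha_w(v).$$

The density (2) is then at least $1-2R\alpha_w>1/2$ on $B$. Hence $P_Z(B)\le2\eta$.

**Step 2:** We prove the upper bounds. Let $\widetilde K$ have the rule $\max\{w(u,v),\gamma1_B(u)\}$. Lemma 2(b) applies to it with $N=2\lceil20R\rceil\le42R$. Also,

$$\|P\widetilde K-P\|\le\eta+\gamma P(B)\le\tfrac32\eta.$$

Writing $P\widetilde K^n-P=\sum_{i<n}(P\widetilde K-P)\widetilde K^i$, we obtain

$$\|P_Z\widetilde K^n-P\|\le2^{-\lfloor n/N\rfloor}+\tfrac32\eta\min\{n,2N\}. \tag{6}$$

The chains $\widetilde K$ and $K_L$ agree for $n$ steps unless one of $z_0,v_1,\dots,v_{n-1}$ lies in $B$. This has probability at most $2n\eta$, which proves (a).

The kernel $\widetilde K$ depends on $L$ and $R$ but not on $P$. Applying (6) to two laws with a common loss and letting $n\to\infty$ proves (b).

**Step 3:** We turn a tie set into a loss function. Fix $0\le t\le M$ and

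$$0<\delta<\frac{m}{640M}\tau(t). \tag{7}$$

Choose $a,b$ whose $t$-tie set $T$ has $|T|>640M\delta/m$, and discard the null set where $\Delta>M$. For $(u,v)\in T$, the number $a(u)$ lies in $[b(v)-2M,\,b(v)+M]$. For a given $v$, this confines $i(u)=\lfloor a(u)/m\rfloor$ to at most $5M/m$ integers. Let $j(v)$ be the least of these that maximizes $P_Z\{u:(u,v)\in T,\ i(u)=j\}$. Then

$$T_1=\{(u,v)\in T:i(u)=j(v)\}\quad\text{satisfies}\quad|T_1|>128\delta.$$

Split the latent space into $8J$ cells of equal probability, where $1/(8J)\le|T_1|/2$. At least half of $T_1$ joins distinct cells. Choose at random two disjoint unions $U,V$ of $J$ cells each. An ordered pair of distinct cells lies in $U\times V$ with probability at least $1/64$. For some choice, $T_1\cap(U\times V)$ therefore contains a set $T_2$ with $|T_2|=\delta$.

Let $W$ be the complement of $U\cup V$, so $P_Z(W)=3/4$. Define

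$$L=a-m\,i\ \text{ on }U,\qquad L=[b-m\,j]_+\ \text{ on }V,\qquad L=0\ \text{ on }W.$$

Then $0\le L\le3M$ everywhere and $L<m$ on $U$. On $T_2$, the number $b(v)-mj(v)$ is within $t$ of $\Delta(u,v)+L(u)\ge0$, and so is its positive part. Hence $|s_L|\le t$ on $T_2$.

**Step 4:** We break these ties in two ways. For $e\in\{0,1\}$, let $w_e=e$ on $T_2$ and $w_e=1\{s_L\ge0\}$ elsewhere. Both rules accept every proposal in $W$. By Lemma 2(c), they have stationary laws $P_0,P_1\in\mathcal P_2$. By Lemma 1(b), $L$ is $2t\delta$-optimal for both.

By (2), the density of $P_1$ satisfies $r_1(v)\ge\int w_1(u,v)P_1(du)$. Thus $r_1\ge1$ on $W$, and for almost every $v\in U$,

$$r_1(v)\ge P_Z\{u\in W:\Delta(u,v)\ge m\}\ge1/4.$$

Applying (1) with $\phi=1_V$ to both rules gives

$$(P_1-P_1K_{w_0})(V)=(P_1\otimes P_Z)(T_2)\ge\delta/4.$$

On the other hand, $P_1-P_1K_{w_0}=(P_1-P_0)-(P_1-P_0)K_{w_0}$. Therefore $\|P_1-P_0\|\ge\delta/8$.

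**Step 5:** For $\varepsilon>0$, we may assume $\omega(\varepsilon)>0$. Take $t=\min\{M,2\varepsilon/\omega(\varepsilon)\}$. The definition of $\omega$ and the equality $\tau(M)=1$ give $\tau(t)\ge\omega(\varepsilon)/2$. Then $\delta=m\omega(\varepsilon)/(1300M)$ satisfies (7) and $2t\delta\le\varepsilon$.

For $\varepsilon=0$ and $\tau(0)>0$, take $t=0$ and $\delta=m\tau(0)/(1300M)$. In both cases, Step 4 proves (c). ∎

## 5 Manifold Margins in the L1 Norm

The experiments of [7] use the L1 norm. It is linear on each orthant, so ties can have positive probability. For example, $a(z)=b(z)=\sum_iz_i$ ties a fraction $2^{-k}$ of the pairs. The worst case is larger, but still exponentially small.

**Theorem 3.** *Let $\Delta_z(u,v)=\|u-v\|_1$, $\nu>0$ and $2/\pi<\theta<1$. Below, $C$ depends only on $\theta$ and the law of one coordinate, and $c>0$ is absolute.*

*(a) For any generator and ambient margin, $\omega(0)\le(2/\pi)^k$ whenever $\nu\notin\mathcal N$.*

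*(b) If $\mu=0$, then $\omega(\varepsilon)\le C\big(\sqrt{\varepsilon/(\nu\sqrt k)}+\theta^k\big)$.*

*(c) Take any generator and ambient margin, $\varepsilon>0$, and $C\theta^{k/2}\le\delta\le1/2$. Then $\omega(\varepsilon)\le2\delta$ for all $\nu$ outside a set of Lebesgue measure at most $C\varepsilon\delta^{-3}\log(1/\delta)/\sqrt k$.*

*(d) If $\mu=0$ and $P_Z$ is uniform on $[0,1]^k$, then*

$$\mathcal E_2(0)=(2/\pi)^{k+o(k)},\qquad\mathcal E_2(\varepsilon)\ge c\min\Big\{1,\sqrt{\varepsilon/(\nu\sqrt k)}\Big\}.$$

Part (d) also covers the identity generator with an L1 ambient margin, after replacing $\nu$ by $\mu+\nu$. The base $2/\pi$ in (a) is thus optimal for every choice of weights.

*Proof.* Let $\tau_z$ denote the function $\tau$ for the margin $\Delta_z$.

**Step 1:** We compute the probability that a cycle sum vanishes. The variable $\Sigma_j\Delta_z$ is a sum of $k$ independent copies of its one-dimensional version $Y_j$. For each ordering of the $2j$ real variables, $Y_j$ is linear. The coefficient of a variable is the difference between the signs of $v-u$ on its two incident edges. So the linear form vanishes identically exactly when all $2j$ signs agree. The law of $Y_j$ therefore consists of an atom of mass $p_j$ at zero and a nonzero absolutely continuous part.

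The mass $p_j$ depends only on orderings, so we may compute it with uniform variables on $[0,1]$. The kernel $\min(s,s')$ has the complete system of eigenfunctions $\sin((2l+1)\pi s/2)$, $l\ge0$, with eigenvalues $4/((2l+1)\pi)^2$. Hence

$$p_j=2\,\mathbb E\prod_{i=1}^j\min(v_{i-1},v_i)=2\sum_{l\ge0}\Big(\frac{2}{(2l+1)\pi}\Big)^{2j}\le3\Big(\frac2\pi\Big)^{2j}.$$

Convolution with an absolutely continuous measure has no atoms, so $\Pr\{\Sigma_j\Delta_z=0\}=p_j^k$. Lemma 3 gives $\omega(0)\le3^{k/(2j)}(2/\pi)^k$. Letting $j\to\infty$ proves (a).

**Step 2:** We bound approximate ties. Fix $j$ with $p_j<\theta^{2j}$, and put $\chi(\lambda)=|\mathbb Ee^{\mathrm i\lambda Y_j}|$. By the Riemann-Lebesgue lemma, $\chi\le\theta^{2j}$ outside some interval $[-\Lambda,\Lambda]$.

For an independent copy $Y_j'$, we have $1-\chi(\lambda)^2=\mathbb E[1-\cos\lambda(Y_j-Y_j')]$. This is continuous, positive for $\lambda\ne0$, and at least a positive multiple of $\lambda^2$ near zero. Thus $\chi(\lambda)\le e^{-2j\kappa\lambda^2}$ on $[-\Lambda,\Lambda]$ for some $\kappa>0$.

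Let $X=\Delta_z(u,v)+a(u)-b(v)$. Applying (5) to $H=e^{\mathrm i\lambda X}$ gives

$$|\mathbb Ee^{\mathrm i\lambda X}|\le\chi(\lambda)^{k/(2j)}\le e^{-\kappa k\lambda^2}+\theta^k.$$

Esseen's inequality [8] states that $\Pr\{|X|\le t\}\le C_0t\int_{-1/t}^{1/t}|\mathbb Ee^{\mathrm i\lambda X}|\,d\lambda$ for every real random variable and $t>0$, with $C_0$ absolute. Consequently,

$$\tau_z(t)\le C_1\big(t/\sqrt k+\theta^k\big). \tag{8}$$

For $\mu=0$ we have $\tau(t)=\tau_z(t/\nu)$, and optimizing over $t$ proves (b).

**Step 3:** We restore the ambient margin. Put $t=\varepsilon/\delta$, and call $\nu$ bad if $\omega(\varepsilon)>2\delta$. Each bad $\nu$ has a $t$-tie set of measure greater than $\delta$.

Take bad values $\nu_1<\dots<\nu_N$ with gaps at least $t/\sqrt k$, and such tie sets $T_1,\dots,T_N$. On $T_i\cap T_l$, subtracting the two tie conditions cancels the ambient margin. For $i\ne l$, (8) gives

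$$|T_i\cap T_l|\le\tau_z\Big(\frac{2t}{|\nu_i-\nu_l|}\Big)\le C_1\Big(\frac2{|i-l|}+\theta^k\Big).$$

By Cauchy-Schwarz,

$$N^2\delta^2\le\sum_{i,l}|T_i\cap T_l|\le C_2N\log(2N)+C_1N^2\theta^k.$$

If $\delta^2\ge2C_1\theta^k$, this forces $N\le C_3\delta^{-2}\log(1/\delta)$. The intervals of radius $t/\sqrt k$ around a maximal such family cover all bad values. This proves (c).

**Step 4:** We construct many exact ties for the uniform prior. For $\sigma\in\{\pm1\}^k$, consider the probability density

$$\Phi_\sigma(z)=\prod_{i=1}^k(1+\sigma_i\cos\pi z_i).$$

Let $\Pi_\sigma$ be the measure on pairs with density

$$(\pi/2)^k\sqrt{\Phi_\sigma(u)\Phi_{-\sigma}(v)}\;1\{\operatorname{sgn}(v-u)=\sigma\}. \tag{9}$$

A coordinate with $\sigma_i=1$ contributes $\pi\cos(\pi u_i/2)\sin(\pi v_i/2)1\{u_i<v_i\}$, and the other case is its reflection. Direct integration shows that $\Pi_\sigma$ is a probability measure with marginal densities $\Phi_\sigma$ and $\Phi_{-\sigma}$.

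Let $h=\int_0^1(1+\cos\pi s)\log(1+\cos\pi s)\,ds>0$. Fix $0<\delta<h/2$ and set

$$A_\sigma=\{z:|\log\Phi_\sigma(z)-kh|\le\delta k\}.$$

By the law of large numbers, $\int_{A_\sigma}\Phi_\sigma=1-o(1)$, and this integral does not depend on $\sigma$. For fixed $z$, the average of $\Phi_\sigma(z)$ over $\sigma$ is one. By Markov's inequality, a uniformly random $\sigma$ has $z\in A_\sigma$ with probability at most $e^{-k(h-\delta)}$.

Draw $N=\lceil e^{k(h-2\delta)}\rceil$ independent uniform patterns $\sigma^1,\dots,\sigma^N$, and put

$$U_l=A_{\sigma^l}\setminus\bigcup_{l'\ne l}A_{\sigma^{l'}},\qquad V_l=A_{-\sigma^l}\setminus\bigcup_{l'\ne l}A_{-\sigma^{l'}}.$$

Conditioning on $\sigma^l$ and using a union bound gives $\mathbb E\,\Pi_{\sigma^l}(U_l\times V_l)\ge1-o(1)-2e^{-\delta k}$. For large $k$, we can therefore fix patterns with $\sum_l\Pi_{\sigma^l}(U_l\times V_l)\ge N/2$.

The sets $U_l$ are disjoint, as are the sets $V_l$. Define $a(u)=\sigma^l\cdot u$ on $U_l$ and $b(v)=\sigma^l\cdot v$ on $V_l$, and extend both by zero. Every pair in $U_l\times V_l$ with $\operatorname{sgn}(v-u)=\sigma^l$ satisfies $\|u-v\|_1=b(v)-a(u)$. On these pairs, the density (9) is at most $(\pi/2)^ke^{k(h+\delta)}$. Hence

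$$\tau_z(0)\ge\tfrac12(2/\pi)^ke^{-3\delta k}. \tag{10}$$

**Step 5:** We finish (d). For any $v$, each coordinate of a uniform $u$ is within $1/8$ of $v_i$ with probability at most $1/4$. Markov's inequality gives $\|u-v\|_1\ge k/16$ with probability at least $1/2$. So Assumption 2 holds with $m=\nu k/16$ and $M=\nu k$.

When $\mu=0$, the set $\mathcal N$ constructed in Lemma 3 contains no positive number. Since $\delta$ in (10) is arbitrarily small, part (a) and Theorem 2(b,c) give the first claim.

The variance of $\Delta_z$ is at most $k$, so an interval of length $4\sqrt k$ carries at least $3/4$ of its law. Subdividing this interval and taking $a,b$ constant gives $\tau_z(t)\ge c\min\{1,t/\sqrt k\}$. Theorem 2(c) now gives the second claim. ∎

Combining Theorems 2(a) and 3(a) yields an explicit guarantee for the margins used in [7].

**Corollary 1.** *Let the manifold margin be L1, let $\nu\notin\mathcal N$, and let $L^*$ be optimal for $P\in\mathcal P_R$. After $\lceil42Rk\rceil$ proposals, the output of the margin sampler is within $173R^2k(2/\pi)^k$ of $P_X$ in total variation.*

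For $k=100$, this is less than $10^{-15}R^2$.

## 6 Examples

Both examples use the uniform prior on $[0,1]^k$.

### 6.1 Failure of the Ambient Margin Alone

Consider images of a small dot at position $z$. For a large even integer $J$, index the pixels by $p\in\{0,1/J,\dots,1\}^k$ and let

$$G(z)_p=\prod_i\big[1-J|z_i-p_i|\big]_+.$$

The pixel values sum to one, and $Q(x)=\sum_px_p\,p$ inverts $G$. Take the L1 ambient margin with $\mu=1$ and $\nu=0$, and define

$$L(z)=2\sum_{p:\,p_1>1/2}G(z)_p.$$

We have $L(v)-L(u)\le\|G(u)-G(v)\|_1\le2$, so $s_L\ge0$ everywhere. Lemma 1(b) with $w\equiv1$ shows that $L$ is optimal for $P=P_Z$.

Now $L=0$ on $U=\{z_1\le1/2\}$ and $L=2$ on $V=\{z_1\ge1/2+1/J\}$. Thus $s_L=0$ on $U\times V$. The rule $1-1_{U\times V}$ has a stationary law $P_0\in\mathcal P_2$ by Lemma 2(c), and $L$ is also optimal for $P_0$ by Lemma 1(b).

Let $D$ be the strip between $U$ and $V$. Equation (1) with $\phi=1_V$ gives $P_0(V)(1-P_Z(V))=P_0(D)P_Z(V)$. Hence $P_0(V)\le P_0(D)\le2/J$, and

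$$\|P_0-P_Z\|\ge\frac12-\frac3J.$$

The same loss is thus optimal whether the generator is perfect or misplaces almost half of its mass. For $k\ge2$, Theorem 1 shows that a Euclidean manifold margin removes this ambiguity for all but countably many weights, including arbitrarily small ones.

### 6.2 Sharpness with an Arbitrary Ambient Margin

For typical weights in a fixed interval, Theorem 3(c) gives a cube root of $\varepsilon$ where (b) gives a square root. This difference is real.

Let $G$ be the identity, $\mu=1$ and $y=(\|u-v\|_1-k/3)/\sqrt k$. For $u\ne v$, set

$$\Delta_x(u,v)=\sqrt k\,\big(10-\tfrac12\min\{y^2,9\}\big).$$

With zero on the diagonal this is a metric, since its positive values differ by less than a factor of two. On $\{|y|\le3\}$, the full margin equals a constant minus $\sqrt k\,(y-\nu)^2/2$.

For i.i.d. summands with bounded density and finite variance, the density of the normalized sum converges uniformly to a Gaussian density [9]. So for large $k$, the density of $y$ on $[0,3]$ is bounded below by a positive constant. For every $\nu\in[1,2]$, it follows that

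$$\tau(t)\ge c\min\{1,(t/\sqrt k)^{1/2}\},\qquad\omega(\varepsilon)\ge c'\min\{1,(\varepsilon/\sqrt k)^{1/3}\}.$$

The power of $\delta$ in Theorem 3(c) therefore cannot be improved.

## 7 Conclusion

The manifold margin lets the LSAL loss function retain the data distribution while the generator is still wrong, and a comparison of losses against the margin samples from that distribution. Recovery is exact for the Euclidean norm and has worst-case error $(2/\pi)^{k+o(k)}$ for the L1 norm. These results concern the population objective and a frozen generator that covers the data. We have not optimized the dependence of the error on the density ratio or tested the sampler on trained networks.
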